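# Convergent power-logarithmic expansion of solutions of planar obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract** : We study the obstacle problem for the Laplacian in a bounded, simply connected Lipschitz domain of the plane. The obstacle is strictly superharmonic, negative on the boundary, and analytic in the space variable and in a parameter $\varepsilon$. The unperturbed free boundary may have arbitrary singular points. We prove that, for small $\varepsilon>0$, the solution at each point, the optimal value and the area of the contact set are sums of convergent power series in finitely many monomials $\varepsilon^{r_0}(\log\frac1\varepsilon)^{r_1}(\log\log\frac1\varepsilon)^{r_2}\cdots$ with rational exponents. The same holds pointwise for each coefficient of the pseudopower expansion. Fractional powers and iterated logarithms do occur, whereas irrational powers and exponentially small terms never do. With several parameters, the solution is given on compact sets by finitely many compositions of subanalytic functions and logarithms.

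**Key Words** : obstacle problem, variational inequalities, sensitivity analysis, pseudopower expansion, singular free boundary, subanalytic functions.

## 1 Introduction

This paper is concerned with the dependence on $\varepsilon$ of the solution $v^\varepsilon$ of the obstacle problem

$$\min\ \tfrac12\int_\Omega|\nabla v|^2\ ;\quad v\in H^1_0(\Omega),\quad v\ge\psi(\cdot,\varepsilon), \tag*{$(P)_\varepsilon$}$$

where $\Omega\subset\mathbb R^2$ and $\psi$ is analytic. The optimality system can be written as a strongly regular generalized equation (Robinson [17]). A theorem of Bonnans and Sulem [4], based on a technique of Bensoussan [2], therefore provides a pseudopower expansion

$$v^\varepsilon=v^0+\varepsilon v_1(\varepsilon)+\dots+\varepsilon^kv_k(\varepsilon)+O(\varepsilon^{k+1}), \tag{1.1}$$

whose coefficients are bounded functions of $\varepsilon$. For finitely many constraints with independent gradients, it is also shown in [4] that the coefficients are constant. For analytic programs in finite dimension satisfying a strong second order condition, the series then converges. Problem $(P)_\varepsilon$ has a constraint at each point of $\Omega$, and we ask what takes the place of the power series.

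A simple case shows that logarithms are needed. Let $\Omega$ be the unit disc and $\psi=\varepsilon-|z|^2/4$. The contact set is a disc of radius $r$, outside which $v^\varepsilon=-\frac12r^2\log|z|$, and $4\varepsilon=r^2(1-\log r^2)$. Hence

$$r^2=\frac{4\varepsilon}{L_1}\Big(1-\frac{L_2}{L_1}+O\Big(\frac1{L_1}\Big)\Big),\qquad L_1:=\log\frac1\varepsilon,\quad L_{j+1}:=\log L_j. \tag{1.2}$$

The first order term of $v^\varepsilon$ was found by Mignot [14] with no hypothesis on the contact set. Finer results, such as the stability theorem of Schaeffer [19] and the second order expansion of Serfaty and Serra [20], assume a regular free boundary. Sakai [18] classified the singularities of a single planar free boundary. For monotone families, the size of the set of singular parameters is estimated by Monneau [15], Figalli, Ros-Oton and Serra [11], and Franceschini and Zatoń [12]. Logarithmic terms like those of (1.2) are known for equilibrium measures on the line (Eynard [10]). We know of no general expansion to all orders at a singular free boundary.

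We prove that, if $\Omega$ is simply connected, $\Delta\psi<0$ and $\psi<0$ on $\partial\Omega$, there is always a *convergent* expansion in rational powers of $\varepsilon$ and of finitely many $L_j$. This is the analogue of Puiseux's theorem for $(P)_\varepsilon$. It covers cusps, double points and isolated contact points of every order. The proof is not effective: it does not tell which monomials appear in a given problem.

Section 2 contains the statements. In section 3 we reduce $(P)_\varepsilon$ to finitely many equations and inequalities involving logarithms. We use the Schwarz function as in [18], the reflection of complex curves (compare Alexander [1]), and a compactness argument familiar from deformation theory (Douady [7]). This makes the solution definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Definability is far from sufficient, since it allows terms such as $\varepsilon^{\sqrt2}$, $e^{-\sqrt{L_1}}$ and $e^{-1/\varepsilon}$. The main step, in section 4, is to remove every exponential from a formula for the solution. Section 5 derives the expansions.

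## 2 Expansion of solutions of the obstacle problem

### 2.1 Statement of the results

We identify $\mathbb R^2$ with $\mathbb C$ and write $z=x+iy$, $\partial=\frac12(\partial_x-i\partial_y)$. The following hypothesis is in force throughout.

**(H)** $\Omega$ is a bounded, simply connected Lipschitz domain, $E\subset\mathbb R^d$ is open, and $\psi$ is real analytic near $\bar\Omega\times E$. Moreover $f:=-\Delta\psi>0$ on $\bar\Omega\times E$ and $\psi<0$ on $\partial\Omega\times E$.

We set $u^\varepsilon:=v^\varepsilon-\psi(\cdot,\varepsilon)$ and $\Lambda_\varepsilon:=\{u^\varepsilon=0\}$, and denote the optimal value by $J(\varepsilon)$. Subanalytic always means globally subanalytic. The fibre of a set $M$ at $a$ is written $M_a$.

**Definition 2.1** *A function is* constructible *if it is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. It is* log-analytic *if it is a finite composition of subanalytic functions and of $\log$, extended by $0$ on $(-\infty,0]$. A* monomial *is a product $\varepsilon^{r_0}L_1^{r_1}\cdots L_s^{r_s}$ with rational exponents. It is* small *if it tends to $0$ as $\varepsilon\downarrow0$.*

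**Theorem 2.1** *Assume (H), with $d=1$ and $0\in E$.*

(i) *For every neighborhood $W$ of $\Lambda_0$ there are small monomials $m=(m_1,\dots,m_k)$ and harmonic functions $V_\nu$, independent of $\varepsilon$, such that for all small $\varepsilon>0$*
$$v^\varepsilon=\sum_{\nu\in\mathbb N^k}m(\varepsilon)^\nu\,V_\nu\quad\text{on }\Omega\setminus W,$$
*with normal convergence. The monomials can be chosen so that also $\Lambda_\varepsilon=M_{m(\varepsilon)}$ for a fixed subanalytic set $M$.*

(ii) *Each of the functions $J(\varepsilon)$, $\operatorname{area}(\Lambda_\varepsilon)$ and $v^\varepsilon(z)$, for any given $z\in\Omega$, is for small $\varepsilon>0$ the sum of a convergent power series in finitely many small monomials. Unless it is constant there, it differs from its limit by $c\,m_0(\varepsilon)(1+o(1))$, where $c\neq0$ and $m_0$ is a small monomial.*

This follows from a result with any number of parameters. Definable means definable in $\mathbb R_{\mathrm{an},\exp}$.

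**Theorem 2.2** *Assume (H). Let $E_0\subset E$ be a compact cube and $Z_0\subset\Omega$ a compact set. Then $E_0$ is a finite union of definable sets on each of which*
$$\Lambda_\varepsilon=M_{a(\varepsilon)},\qquad v^\varepsilon(z)=G(z,a(\varepsilon))\quad(z\in Z_0),$$
*with $M$ subanalytic, $G$ constructible and $a(\cdot)$ log-analytic.*

**Remark 2.1** *By (1.2), $L_1$ and $L_2$ cannot be avoided. Neither can fractional powers. In the unit disc take $\psi=\varepsilon x^j-x^{2k}-y^2$ with $1\le j<2k$, and put $r=2k/(2k-j)$. The maximum of $\psi$ is of order $\varepsilon^r$. For suitable $c,C>0$, the set $\{\psi>0\}$ lies in a disc of radius $\varepsilon^c$, and $\psi$ exceeds half its maximum on a disc of radius $\varepsilon^C$. Comparison with the capacitary potentials of these discs shows that $v^\varepsilon(z)$ is of exact order $\varepsilon^r/L_1$ for $z\ne0$. Every rational $r>1$ is obtained. We do not know whether arbitrarily many $L_j$ are needed.*

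### 2.2 Known results used in the proofs

The following facts on $(P)_\varepsilon$ are classical [5, 16].

- The solution is the only continuous superharmonic majorant of $\psi$ that vanishes on $\partial\Omega$ and is harmonic off its contact set. It is locally $C^{1,1}$, and $\nabla u^\varepsilon=0$ on $\Lambda_\varepsilon$.
- We have $\|v^\varepsilon-v^{\varepsilon'}\|_\infty\le\|\psi(\cdot,\varepsilon)-\psi(\cdot,\varepsilon')\|_\infty$. Hence $\varepsilon\mapsto v^\varepsilon$ is continuous in $C^1_{\rm loc}$.
- (Nondegeneracy) There is $c>0$ such that, if $u^\varepsilon\le cR^2$ on a disc of radius $R$, then $u^\varepsilon=0$ on the concentric disc of radius $R/2$. Thus, as $\varepsilon\to0$, $\partial\Lambda_\varepsilon$ lies in any given neighborhood of $\partial\Lambda_0$.
- Let $z_0\in\partial\Lambda_0$. After a rotation, $u^0(z_0+Rz)/(f(z_0,0)R^2)$ converges in $C^1_{\rm loc}$ along a sequence $R\to0$. The limit is either $\frac12(y_+)^2$ (*regular* case), or $\frac12(\mu x^2+\nu y^2)$ with $\mu+\nu=1$ and $0\le\mu\le\nu$ (*singular* case).

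Since $u^\varepsilon$ is subharmonic and $\partial\Omega$ is connected, $\Omega\setminus\Lambda_\varepsilon$ is connected.

Subanalytic sets and definable sets both form o-minimal structures [8, 9]. We use freely their stability under first order definitions, cell decomposition, uniform finiteness and definable choice. We also need four theorems.

**(T1)** (van den Dries, Macintyre and Marker [8].) A definable function agrees at each point with one of finitely many compositions of subanalytic functions, $\exp$ and $\log$.

**(T2)** (Preparation, Lion and Rolin [13]; see [6, Theorem 2.4].) Let $F(c,t)$ be subanalytic, with $t\in\mathbb R$. Its domain splits into finitely many subanalytic cylinders, which are graphs or bands over sets of $c$. On each band
$$F=A(c)\,|t-\theta(c)|^r\,U\big(A_1(c)|t-\theta(c)|^{r_1},\dots,A_k(c)|t-\theta(c)|^{r_k}\big).$$
Here $A,A_j,\theta$ are subanalytic, $t\ne\theta(c)$, and the exponents are rational. The arguments of $U$ are bounded, and $U$ is analytic and without zeros on the closure of their range.

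**(T3)** (Cluckers and Miller [6, Theorem 1.3].) If $F(c,t)$ is constructible and integrable in $t\in\mathbb R^k$ for each $c$, then $\int F(c,t)\,dt$ is constructible.

**(T4)** (Uniformization, see [3].) A compact subanalytic set is the image of a compact analytic manifold under an analytic map.

## 3 Reduction to finitely many unknowns

In this section $\varepsilon$ is close to a given parameter, taken to be $0$. We assume $\Lambda_0\ne\emptyset$, since otherwise $v^\varepsilon=0$.

### 3.1 Local equation of the free boundary

Let $\Psi(z,w,\varepsilon)$ be holomorphic with $\Psi(z,\bar z,\varepsilon)=\psi(z,\varepsilon)$. We have $\Psi_{zw}=-f/4\neq0$. So, for $z$ near $\Lambda_0$, the equation

$$\Psi_z(z,S,\varepsilon)=\partial v^\varepsilon(z) \tag{3.1}$$

has a unique solution $S_\varepsilon(z)$ within a fixed small distance of $\bar z$. This Schwarz function is Lipschitz and is holomorphic off $\Lambda_\varepsilon$. It equals $\bar z$ exactly where $\nabla u^\varepsilon=0$, and it tends uniformly to $S_0$.

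Take a point $z_0\in\partial\Lambda_0$ as origin, with axes as in section 2.2. Near the origin of $\mathbb C^2$ put

$$X=\frac{z+w}2,\qquad Y=\frac{z-w}{2i},\qquad H=\int_0^Yf(X,Y',\varepsilon)\,dY',$$

where $f(x,y,\varepsilon)$ is extended holomorphically. Then $(X,H)$ are holomorphic coordinates, and both are real exactly when $w=\bar z$. Let $X_\varepsilon(z)$ and $H_\varepsilon(z)$ be their values at $(z,S_\varepsilon(z))$. These two functions are Lipschitz, holomorphic off $\Lambda_\varepsilon$, and real on $\Lambda_\varepsilon$.

**Lemma 3.1** *There are an open square $D$ centred at $z_0$ and a disc $B=\{|\xi|<4\delta\}$, with open upper and lower halves $B^\pm$, such that the following hold for small $\varepsilon$.*

(i) *Each $\xi\in B^+$ has exactly one preimage $z_+(\xi)$ in $D$ under $X_\varepsilon$, and it is simple. Each $\xi\in B^-$ has exactly one, $z_-(\xi)$, also simple, in the singular case, and none in the regular case. Put $H_\pm=H_\varepsilon\circ z_\pm$. On $B^+$ define $\alpha=H_+$ in the regular case, and in the singular case*
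$$\alpha(\xi)=\tfrac12\big(H_+(\xi)+\overline{H_-(\bar\xi)}\big),\qquad g=H_+-\alpha,\qquad q=g^2 .$$
*Then $\alpha$ and $q$ extend holomorphically to $B$ and are real on the real axis.*

(ii) *On compact subsets of $B$, $\alpha$ and $q$ differ from their values for $\varepsilon=0$ by $O(|\varepsilon|^\gamma)$, for some $\gamma>0$. The maps $z_\pm$ extend continuously to the real diameter, and converge locally uniformly, up to that diameter, as $\varepsilon\to0$. Every $z\in D\setminus\operatorname{int}\Lambda_\varepsilon$ with $X_\varepsilon(z)\in B$ is one of the points $z_\pm(X_\varepsilon(z))$.*

(iii) *In the singular case and for $\varepsilon=0$, $q$ has no zero in $B\setminus\{0\}$.*

**Proof** (i) By (3.1), $X_\varepsilon=x-(u^\varepsilon_x-iu^\varepsilon_y)/f+O(|\nabla u^\varepsilon|^2)$. Choose a small $R$ in the blow-up sequence and let $D=\{|x|,|y|<R\}$. For small $\varepsilon$, $X_\varepsilon$ is within $R/8$ of a model on $\bar D$. The model is $x+iy_+$ in the regular case and $\nu z$ in the singular case. In the regular case, nondegeneracy shows that the points of $\partial D$ with $y\le-R/4$ are interior to $\Lambda_\varepsilon$. There $X_\varepsilon$ and the model both equal $x$.

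Take $4\delta\le R/4$. At all other points of $\partial D$, the segment joining $X_\varepsilon$ to the model misses $B$. So $X_\varepsilon$ and the model have the same degree at each nonreal $\xi\in B$. The preimages of such a $\xi$ form a compact subset of $D\setminus\Lambda_\varepsilon$, where $X_\varepsilon$ is holomorphic. The degree counts them with multiplicity, which gives the first assertions.

For $\chi\in C_c^\infty(B)$ and $k=1,2$, consider the form
$$\chi(X_\varepsilon)H_\varepsilon^k\,dX_\varepsilon-\chi(\bar X_\varepsilon)\bar H_\varepsilon^k\,d\bar X_\varepsilon .$$
It vanishes on $\partial D$, and its differential vanishes a.e. on $\Lambda_\varepsilon$. Off $\Lambda_\varepsilon$ its differential is
$$2i|X_\varepsilon'|^2\big(\bar\partial\chi(X_\varepsilon)H_\varepsilon^k+\bar\partial\chi(\bar X_\varepsilon)\bar H_\varepsilon^k\big)\,dx\,dy.$$
Let $G_k=H_\pm^k$ on $B^\pm$, with $G_k=0$ on $B^-$ in the regular case. By Stokes' formula and a change of variables, the bounded function $G_k(\xi)+\overline{G_k(\bar\xi)}$ is annihilated by $\bar\partial$ in $B$. It is therefore holomorphic, and real on the real axis. Both $\alpha$ and $q$ are real polynomials in these functions.

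(ii) On compact sets disjoint from $\Lambda_0$ we have $S_\varepsilon-S_0=O(|\varepsilon|)$. So $\alpha$ and $q$ vary by $O(|\varepsilon|)$ on compact subsets of $B^+$. They are uniformly bounded on $B$, and the two constants theorem gives the first claim.

The function $g$ is a continuous square root of $q$, hence uniformly Hölder continuous on smaller half discs. Since $z_\pm(\xi)$ is determined by $(\xi,H_\pm(\xi))$, the second claim follows.

By the maximum principle, each component of $D\setminus\Lambda_\varepsilon$ has a boundary point on $\partial D$ where $u^\varepsilon>0$. At that point $X_\varepsilon\notin B$. Thus $X_\varepsilon$ is an open map on each component on which it takes a value in $B$. The points $z$ in the statement are therefore limits of points $z_\pm(\xi)$ with $\xi$ nonreal.

(iii) It suffices to show that $q\not\equiv0$ and then to reduce $\delta$. Let $\Sigma$ be the set of points near which $\Lambda_0$ is an open analytic arc.

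If $q\equiv0$, then $H_\pm=\alpha$, and $z_\pm$ are restrictions of one injective holomorphic map sending $0$ to $z_0$. On the image of the real diameter $\nabla u^0=0$, so $u^0=0$ there. The image of $B^\pm$ misses $\Lambda_0$. Hence $z_0\in\Sigma$.

Conversely, suppose that a point of $\Sigma$ lies close to $z_0$. Near that point, $X_0$ and $H_0$ are holomorphic and real on the arc, and $X_0$ is not constant. So we are in the singular case, and Schwarz reflection gives $q\equiv0$.

This applies at every point of $\partial\Lambda_0$, so $\Sigma$ is closed. If it were nonempty, it would contain a closed curve with points of $\Omega\setminus\Lambda_0$ on both sides. But $\Omega\setminus\Lambda_0$ is connected. $\square$

### 3.2 A compact fixed point equation

Cover $\partial\Lambda_0$ by finitely many *charts* $O_k=\{z\in D:|X_0(z)|<\delta\}$, given by Lemma 3.1 at points $z_k$. In the chart $O_k$ put
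$$P_k=H-\alpha(X)\quad\text{or}\quad P_k=(H-\alpha(X))^2-q(X),$$
according to the case. Then $P_k(z,S_\varepsilon(z))=0$ for $z\in O_k\setminus\operatorname{int}\Lambda_\varepsilon$. For $\varepsilon=0$, Lemma 3.1(iii) gives $dP_k\ne0$ at these points, unless $z=z_k$.

Let $U$ be a smooth neighborhood of $\Lambda_0$, as small as we wish, with $\bar U\subset\operatorname{int}\Lambda_0\cup\bigcup_kO_k$.

**Proposition 3.1** *There are functions $V(z,a)$ and, for each chart, $\alpha(\xi,a)$ and $q(\xi,a)$, defined for $a$ near $0$ in some $\mathbb R^p$, with the following properties.*

(i) *The functions $\alpha$ and $q$ are analytic, and holomorphic in $\xi$, for $|\xi|\le3\delta$. The function $V(\cdot,a)$ is harmonic in $\Omega\setminus\bar U$ and vanishes on $\partial\Omega$. It is analytic in $a$ for the supremum norm outside any neighborhood of $\bar U$.*

(ii) *For each small $\varepsilon$ there is a point $a_\varepsilon=(\varepsilon,a'_\varepsilon)$ at which these functions agree with $v^\varepsilon$ and with those of Lemma 3.1. Moreover $|a_\varepsilon|\le|\varepsilon|^\gamma$ for a fixed rational $\gamma>0$.*

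**Proof** In each chart choose a circle $|\xi|=r\in(3\delta,4\delta)$ whose images under $z_\pm$, for $\varepsilon=0$, contain none of the centres $z_k$. Let $s_\varepsilon$ be the collection of the restrictions of $\alpha,q$ to these circles, together with $S_\varepsilon|_{\partial U}$. We view it as an element of a product of $L^\infty$ spaces. Let $c_\varepsilon$ consist of $\varepsilon$ and of the values of $v^\varepsilon-v^0$ at one point of each component of $\partial U$.

Take any $(s,c)$ close to $(s_0,0)$. Cauchy's formula produces functions $\alpha,q$ inside the circles, hence functions $P_k$. Equation (3.1) produces values of $\nabla v$ on $\partial U$, and integration from the chosen points produces values of $v$. With the Green function $\mathcal G$ of $\Omega$, put
$$V(z)=\int_{\partial U}\big(v\,\partial_n\mathcal G(z,\cdot)-\mathcal G(z,\cdot)\,\partial_nv\big),\qquad P_0(z,w)=\Psi_z(z,w,\varepsilon)-\partial V(z),$$
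for $z\notin\bar U$. All these functions depend analytically on $(s,c)$, and they are the true ones at $(s_\varepsilon,c_\varepsilon)$. At a positive distance from the contours, their derivatives with respect to $s$ are compact operators, by Montel's theorem.

We now recover $s_\varepsilon$ from these functions. Fix a chart, a sign, and a point $\xi_0$ of the corresponding closed half circle. For $\varepsilon=0$, the point $z=z_\pm(\xi_0)$ lies either outside $\bar U$ or in some $O_k\setminus\{z_k\}$. So one of the functions $P_0,P_k$ vanishes at $(z,S_0(z))$ with nonzero differential. Its zero set contains the graph of $H_\pm$, which continues holomorphically near $\xi_0$ by Lemma 3.1(iii). Hence its derivative with respect to the coordinate $H$ of the fixed chart is nonzero.

By the implicit function theorem and Lemma 3.1(ii), $H_\pm(\xi)$ is then, for $\xi$ near $\xi_0$, a fixed analytic function of $(\xi,s_\varepsilon,c_\varepsilon)$. The same argument, with the coordinates $(z,w)$, recovers $S_\varepsilon$ near each point of $\partial U$. Cutting the contours into finitely many arcs, we obtain
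$$s_\varepsilon=T(s_\varepsilon,c_\varepsilon),$$
with $T$ analytic. The operator $D_sT(s_0,0)$ is compact, because $T$ uses the Cauchy and Green integrals only at a positive distance from their contours.

Choose a finite rank operator $\Pi$ such that $I-D_sT(s_0,0)+\Pi$ is invertible. The equation $s-T(s,c)+\Pi(s-s_0)=e$ determines $s$ near $s_0$ as an analytic function of $(c,e)$. Restrict $e$ to the range of $\Pi$ and take $a=(c,e)$. Then $a_\varepsilon=(c_\varepsilon,\Pi(s_\varepsilon-s_0))$ has the required properties. Its bound comes from Lemma 3.1(ii). $\square$

### 3.3 Admissible parameters

Let $Z\subset\Omega$ be a closed Jordan polygon whose interior contains $Z_0$, $\bar U$, the closed squares and $\{\psi(\cdot,0)\ge0\}$. The graph of $\partial v^\varepsilon$ over $Z$ lies in the fibre at $a_\varepsilon$ of a subanalytic set whose fibres have real dimension at most two. Indeed, it suffices to take compact pieces of the graphs of $\partial\psi$ and $\partial V$, and of the images of the curves $P_k=0$ under $(z,w)\mapsto(z,\Psi_z)$.

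Take a cell decomposition of this set. Over each open cell of $Z$ the fibre consists of finitely many disjoint continuous graphs, and $\partial v^\varepsilon$ follows one of them. Passing to closures, we get
$$\partial v^\varepsilon=h(\cdot,a_\varepsilon)\quad\text{on }Z, \tag{3.2}$$
where $h$ belongs to a finite list of subanalytic functions. Fix one such $h$.

**Definition 3.1** *A point $a=(\varepsilon,a')$ with $\varepsilon$ small and $|a|\le|\varepsilon|^\gamma$ is* admissible *if:*

(a) *$h(\cdot,a)$ is Lipschitz on $Z$, equals $\partial V(\cdot,a)$ near $\partial Z$, and is holomorphic where it differs from $\partial\psi(\cdot,\varepsilon)$;*

(b) *with $h(\cdot,a)$ in place of $\partial v^\varepsilon$, equation (3.1) defines a function $S$ on each square, and Lemma 3.1(i) holds for it on $|\xi|<3\delta$, with the functions $\alpha(\cdot,a)$ and $q(\cdot,a)$.*

These conditions are first order, so the admissible points form a subanalytic set. By (a), $\bar\partial h$ is a.e. equal to $0$ or $-f/4$. In particular it is real, and $\operatorname{Re}(h\,dz)$ is closed. Hence there is a superharmonic function $v[a]$ on $\Omega$ with $\partial v[a]=h(\cdot,a)$ on $Z$ and $v[a]=V(\cdot,a)$ outside $Z$. Integrating along polygonal paths from a point $z_*\in\partial Z$ and using (T3), we see that $v[a](z)$ is constructible in $(z,a)$ for $z\in Z$.

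We say that $a$ *represents the solution* if it is admissible and $v[a]=v^\varepsilon$. This is the case for $a_\varepsilon$ whenever (3.2) holds. An admissible $a$ represents the solution if and only if, on $Z$, $v[a]\ge\psi$ and $v[a]$ is harmonic where $v[a]>\psi$. Therefore *the points representing the solution form a definable set.*

## 4 Elimination of the exponentials

### 4.1 Fields of germs

Let $\mathcal U$ be an ultrafilter on $E$ converging to $0$. A *germ* is a real function of $\varepsilon$, defined up to equality on a set of $\mathcal U$. In this section all statements are understood to hold on a set of $\mathcal U$. Limits and the symbols $O,o$ refer to $\mathcal U$. We write $c\asymp c'$ if $c=O(c')$ and $c'=O(c)$. Bounded germs have limits, and any choice among finitely many objects may be taken independent of $\varepsilon$. In particular we fix $h$ so that (3.2) holds.

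A field $K$ of germs is *closed* if it is stable under subanalytic functions. It is *log-closed* if it is also stable under $\log$. For a closed $K$ and a germ $b$, the closed field $K\langle b\rangle$ consists of the germs $F(c,b)$, with $F$ subanalytic and $c$ a tuple from $K$.

**Proposition 4.1** *Let $K$ be a log-closed field containing the coordinates of $\varepsilon$, and let $b=e^\lambda$ with $\lambda\in K$. If the solution is represented by a point of $K\langle b\rangle^p$, then it is represented by a point of $K^p$.*

The idea is to replace $b$ by $be^\tau$ while keeping $K$ fixed. This preserves all subanalytic relations. It therefore yields functions that are harmonic off finitely many sets, and that differ from $\psi$ by a constant on each of these sets. We compute the rate of growth in $\tau$ of this deformation in two ways, from these constants and from the local equation $g^2=q$. The results are incompatible unless the deformation is trivial.

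We first describe $K\langle b\rangle$ when $K$ is closed, $b>0$, and $b\not\asymp c$ for all $c\in K$. Cell decomposition gives the following *transfer principle*.

> A subanalytic condition on $(c,b')$, with $c$ from $K$, that holds for $b'=b$ holds for all $b'$ in an open interval around $b$ with endpoints in $K\cup\{\infty\}$.

For each real $T$, this interval contains $be^\tau$ for all $|\tau|\le T$. So, for $e=F(c,b)$, the germs
$$e_\tau:=F(c,be^\tau),\qquad \dot e:=\frac{d}{d\tau}e_\tau\Big|_{\tau=0}$$
are well defined elements of $K\langle b\rangle$, independent of the expression of $e$. If $e=0$, then $e_\tau=0$.

**Lemma 4.1** *Let $K$ and $b$ be as just described, and let $0\ne e\in K\langle b\rangle$.*

(i) *We have $e=Ab^rU(c_1b^{r_1},\dots,c_kb^{r_k})$, where $A,c_j\in K$, the exponents are rational, $c_jb^{r_j}\to0$, and $U$ is a convergent power series with $U(0)=1$. The* weight *$n(e):=r$ is additive under products and invariant under $\asymp$. Moreover*
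$$\dot e/e\to n(e),\qquad e_\tau/e\to \exp(n(e)\tau).$$

(ii) *If $e\notin K$, then $n(e-e^0)\ne0$ for some $e^0\in K$. Consequently every nonzero derivative $\dot e$ has nonzero weight.*

(iii) *Suppose that $K$ is log-closed, $\log b\in K$ and $e>0$. Then $\log e\in K\langle b\rangle$ and*
$$\log(e_\tau)=(\log e)_\tau+n(e)\tau. \tag{4.1}$$
*If $\log e$ is unbounded, its weight is $0$.*

**Proof** (i) Apply (T2) to $F(c,b)$. Since $b\not\asymp\theta$, the quantity $|b-\theta|$ is either $b(1-\theta/b)$ with $\theta/b\to0$, or $|\theta|(1-b/\theta)$ with $b/\theta\to0$. A bounded germ $cb^r$ with $c\in K$ and $r\ne0$ tends to $0$. A bounded element of $K$ is a real number plus an element tending to $0$. Expanding the unit at the limit of its arguments gives the stated form, and the other claims follow from it.

(ii) By transfer, $F(c,\cdot)$ is strictly monotone on an interval around $b$ with endpoints in $K\cup\{\infty\}$. Hence $b\in K\langle e\rangle$. By (T2), $b\asymp A|e-e^0|^r$ with $A,e^0\in K$, so $n(e-e^0)\neq0$. Then $\dot e\asymp e-e^0$ by (i).

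(iii) We have $\log e=\log A+r\log b+\log U$. The first two terms belong to $K$. The last belongs to $K\langle b\rangle$ and tends to $0$. $\square$

**Lemma 4.2** *Under the hypotheses of Lemma 4.1(iii), let $I(\tau)=\int_0^1F(t,c,be^\tau)\,dt$, where $F\ge0$ is subanalytic and $c$ is from $K$. Suppose that $I(0)\asymp\beta$, with $0<\beta\in K\langle b\rangle$. Then there is a real $C$ such that $I(\tau)\le Ce^{n(\beta)\tau}\beta$ for each real $\tau$.*

**Proof** Apply (T2) in the variable $t$, and use transfer. Up to a fixed factor, $I(\tau)$ is a finite sum of integrals of functions $|A_\tau|\,|t-\theta_\tau|^r$ over intervals. Each nonzero integral has the form $T(\tau)=e_\tau$ or $T(\tau)=e_\tau\log(e'_\tau)$, with $e,e'\in K\langle b\rangle$. Lemma 4.1 gives $T(\tau)/T(0)\to\exp(n(T(0))\tau)$ in both cases, whether $\log e'$ is bounded or not. The terms with $T(0)=o(\beta)$ remain $o(\beta)$, and the others have weight $n(\beta)$. $\square$

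### 4.2 Deformation of the solution

We now take the hypotheses of Proposition 4.1 and assume $b\notin K$. Then $b\not\asymp c$ for all positive $c\in K$. Indeed, otherwise $\lambda-\log c$ would be bounded, and $b=c\exp(\lambda-\log c)$ would lie in $K$. So Lemmas 4.1 and 4.2 apply.

Let $a\in K\langle b\rangle^p$ represent the solution. The function $u^\varepsilon$ is constant on each component of the subanalytic set $\{h(\cdot,a)=\partial\psi\}$. So $\Lambda_\varepsilon$ is a union of such components. Let $M_1,\dots,M_l$ be the components of $\Lambda_\varepsilon$ that are not points. They are fibres at $a$ of fixed subanalytic sets, whose fibres at $a_\tau$ we call $M_{i,\tau}$.

By transfer, the following hold when $be^\tau$ lies in an interval $\mathcal I\ni b$ with endpoints in $K\cup\{\infty\}$.

- The point $a_\tau$ is admissible, with the same $\varepsilon$.
- The $M_{i,\tau}$ are disjoint nondegenerate continua, interior to $Z$, on which $h(\cdot,a_\tau)=\partial\psi$.
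- The function $v_\tau:=v[a_\tau]$ is harmonic off these continua.

Let $p_i(\tau)$ be the constant value of $v_\tau-\psi$ on $M_{i,\tau}$. It is a constructible function of $a_\tau$, and $p_i(0)=0$. After shrinking $\mathcal I$, the $p_i$ are analytic in $\tau$, and the Lipschitz constant of $h(\cdot,a_\tau)$ is continuous in $\tau$.

**Lemma 4.3** *After shrinking $\mathcal I$ again, $\tau\mapsto v_\tau$ is differentiable in $C(\bar\Omega)$. Its derivative $\dot v_\tau$ vanishes on $\partial\Omega$, equals $p_i'(\tau)$ on $M_{i,\tau}$, and is harmonic elsewhere. In each chart, for $\tau=0$,*
$$d(\dot v\circ z_\pm)=\operatorname{Re}(i\dot H_\pm\,d\xi). \tag{4.2}$$

**Proof** Fix $\varepsilon$. Apply (T4) to the closure of $\{(z,b'):z\in M_{i,\tau},\ b'=be^\tau\}$ over a compact interval. The coordinate $b'$ has finitely many critical values on the uniformizing manifold, and is a smooth fibration away from them. So, with finitely many exceptions, the Hausdorff distance between $M_{i,\tau+\sigma}$ and $M_{i,\tau}$ is $O(\sigma)$ as $\sigma\to0$. The exceptional set is subanalytic and contains no interval. By transfer it does not contain $b$, and we may suppose that it misses $\mathcal I$.

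It follows that, on $M_{i,\tau}\cup M_{i,\tau+\sigma}$,
$$v_{\tau+\sigma}-v_\tau=p_i(\tau+\sigma)-p_i(\tau)+O(\sigma^2).$$
Let $\omega$ solve the Dirichlet problem in the statement. It is continuous, since nondegenerate continua are regular. The function $(v_{\tau+\sigma}-v_\tau)/\sigma-\omega$ tends uniformly to $0$ on the sets above, vanishes on $\partial\Omega$, and is harmonic elsewhere. The maximum principle gives $\dot v_\tau=\omega$.

For nonreal $\xi$, the point $(z,w)$ with coordinates $(\xi,H_\pm(\xi))$ is a simple solution of $\Psi_z(z,w,\varepsilon)=h(z,a_\tau)$ on the line $X=\xi$. It is therefore differentiable in $\tau$, with $\dot z=i\dot Y=-\dot w$. Differentiating the equation in $\tau$ and in $\xi$ gives
$$\dot h\,dz=\Psi_{zw}(\dot w\,dz-\dot z\,dw)=\tfrac i2f\dot Y\,d\xi=\tfrac i2\dot H_\pm\,d\xi .$$
Since $d\dot v=2\operatorname{Re}(\dot h\,dz)$, this proves (4.2). $\square$

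We now put
$$\beta:=\|\dot v\|_\infty=\max_i|p_i'(0)|.$$

**Lemma 4.4** *We have $\beta\in K\langle b\rangle$. If $\beta\ne0$, then $n(\beta)=0$.*

**Proof** Since $p_i$ is constructible, (4.1) gives a finite sum $p_i(\tau)=\sum_k\tau^k(\beta_{ik})_\tau$, with $\beta_{ik}\in K\langle b\rangle$. Here $\beta_{i0}=p_i(0)=0$, so the term $k=0$ vanishes for all $\tau$. In particular $\beta=\max_i|\beta_{i1}|$.

Assume $\beta\neq0$. Put $\beta^*=\max_{i,k}|\beta_{ik}|$, $r=n(\beta^*)$, and $\pi_i(\tau)=\sum_k\tau^k\lim(\beta_{ik}/\beta^*)$. The real polynomials $\pi_i$ vanish at $0$ and are not all zero. By Lemma 4.1(i),
$$p_i'(\tau)/\beta^*\to e^{r\tau}\big(\pi_i'(\tau)+r\pi_i(\tau)\big). \tag{4.3}$$

Join $z_*$ to a point of each $M_{i,\tau}$ by a polygonal path in $Z$, depending subanalytically on $a_\tau$. Let $I(\tau)$ be $|\dot v_\tau(z_*)|$ plus the sum of the total variations of $\dot v_\tau$ along these paths. Then $|p_i'(\tau)|\le I(\tau)$. The value $\dot v_\tau(z_*)$ and the derivatives of $\dot v_\tau$ along the paths are subanalytic, since they come from $V$ and $h$. So $I$ has the form considered in Lemma 4.2. Also, $\dot v$ has a bounded number of intervals of monotonicity on each path, whence $I(0)\asymp\beta$. Thus
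$$|p_i'(\tau)|\le Ce^{n(\beta)\tau}\beta\quad\text{for each real }\tau.$$

The polynomials $\pi_i'+r\pi_i$ are not all zero. Comparison with (4.3) therefore gives $\beta^*\asymp\beta$, and so $r=n(\beta)$. It then shows that each $\pi_i'+r\pi_i$ is bounded on $\mathbb R$. If $r\ne0$, each $\pi_i$ is constant, hence zero, which is impossible. $\square$

### 4.3 Study of the deformation near a singular point

**Lemma 4.5** *If $\beta\ne0$, then $n(\beta)\ne0$.*

**Proof** Suppose that $n(\beta)=0$. We shall use repeatedly the following remark:

$$\text{an element of }K\langle b\rangle\text{ that is }O(\beta)\text{ and has nonzero weight is }o(\beta). \tag{4.4}$$

By Lemma 4.1(ii), it applies to every derivative $\dot e$ that is $O(\beta)$. We show that $\dot v=o(\beta)$ at a point where $|\dot v|=\beta$.

*Step 1: estimates at unit scale.* For fixed $z\in\Omega\setminus Z$, $\dot v(z)$ is the derivative of $V(z,a)$, so it is $o(\beta)$. The bounded harmonic functions $\dot v/\beta$ therefore tend to $0$ locally uniformly on the connected set $\Omega\setminus\Lambda_0$.

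In each chart, (4.2) and the gradient estimate for harmonic functions give
$$|\dot\alpha(\xi)|+|\dot g(\xi)|+|\dot q(\xi)|\le C\beta/\operatorname{Im}\xi\qquad(\operatorname{Im}\xi>0,\ |\xi|\le r:=5\delta/2). \tag{4.5}$$
In a regular chart the terms in $g$ and $q$ are absent. On the circle $|\xi|=r$ we have $|\xi^2-r^2|=2r|\operatorname{Im}\xi|$. By the maximum principle, $(\xi^2-r^2)\dot\alpha$ and $(\xi^2-r^2)\dot q$ are $O(\beta)$ in the disc. They are $o(\beta)$ at fixed nonreal points, by (4.2) and the first paragraph. Vitali's theorem gives
$$\dot\alpha=o(\beta),\quad\dot q=o(\beta)\quad\text{uniformly for }|\xi|\le2\delta. \tag{4.6}$$

*Step 2: choice of a contact point.* Take $M_i$ on which $|\dot v|=\beta$. By Lemma 3.1(ii), a boundary point of $M_i$ can be written $z_\pm(x')$ in some chart, with $x'$ real and $|x'|<\delta$. The two signs play the same role, and we take $+$.

In a regular chart put $x=\delta$. In a singular chart we have $q(x')\ge0$. There we let $x$ be the first zero of $q$ in $[x',\delta]$, or $x=\delta$ if there is none. In both cases $H_+$ is real on $[x',x]$. So $\nabla u^\varepsilon=0$ on $z_+([x',x])$, and $z_+(x)\in M_i$. With $\omega=\dot v\circ z_+$, we have $|\omega(x)|=\beta$.

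Suppose $x=\delta$. By (4.6), Lemma 3.1(iii) and $\dot g=\dot q/2g$, we have $\dot H_+=o(\beta)$ on the segment from $\delta$ to $\delta+i\delta$. Also $\omega(\delta+i\delta)=o(\beta)$ by Step 1. So $\omega(x)=o(\beta)$, a contradiction.

Hence the chart is singular, $q(x)=0$, $x\to0$, and $x\in K\langle b\rangle$. By Lemma 4.1(ii) there is $x^0\in K$ such that $\rho:=|x-x^0|$ is zero or has nonzero weight. Moreover $\rho=O(\dot x)=O(x)$, so $\rho\to0$. We move the origin of the variable $\xi$ to $x^0$. As $x^0\in K$, this does not affect derivatives in $\tau$.

*Step 3: the Newton polygons of $q$ and $\dot q$.* Write $q=\sum q_k\xi^k$, with real $q_k\in K\langle b\rangle$, so that $\dot q=\sum\dot q_k\xi^k$. Let $N$ be the order of the zero of the limit of $q$. Then $q_N\asymp1$. Put
$$Q(t)=\max_{k\le N}|q_k|t^k,\qquad Q_1(t)=\max_{l\le N}|\dot q_l|t^l,\qquad\Theta(t)=\frac{t\,Q_1(t)}{Q(t)^{1/2}},$$
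for $0<t\le t_0$, where $t_0$ is a small real number. Uniformly for $|\xi|\le3t$,
$$q=\sum_{k\le N}q_k\xi^k+O(tQ(t)),\qquad\dot q=\sum_{l\le N}\dot q_l\xi^l+o(\beta)Q(t)^{1/2}. \tag{4.7}$$
We claim that, uniformly in $t$,
$$\Theta(t)=O(\beta),\qquad|\dot g(it)|\le C\,\Theta(t)/t+o(\beta). \tag{4.8}$$

On the disc $|\xi-it|\le t/2$, (4.5) gives $|\dot q|=2|g\dot g|\le CQ(t)^{1/2}\beta/t$. Equivalence of norms on polynomials of degree $N$ yields the first estimate. For the second, (4.7) provides a circle centred at $it$, of radius between $t/4$ and $3t/4$, on which $|q|\ge cQ(t)$. We estimate $\dot g=\dot q/2g$ on this circle and apply the maximum principle.

We next show that
$$\max\Theta=o(\beta). \tag{4.9}$$
We may assume $Q_1\not\equiv0$. The function $\Theta$ is bounded, and is a multiple of a power of $t$ on each of finitely many intervals. So it attains its maximum at some $t\in K\langle b\rangle$. If $t\asymp1$, then (4.9) follows from (4.6).

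Let $t\to0$. Denote by $k^-$ and $k^+$ the least and greatest indices with $|q_k|t^k\asymp Q(t)$. Define $l^\pm$ in the same way for $Q_1$. We have $\Theta(st)\le\Theta(t)$ for every real $s>0$. Letting $s\to\infty$ and $s\to0$ in the limit of the ratio gives
$$2+2l^+\le k^+,\qquad2+2l^-\ge k^-. \tag{4.10}$$
By Lemma 4.1(i), $\dot q_k=O(q_k)$, and $\dot q_k\asymp q_k$ when $n(q_k)\ne0$. In particular $Q_1=O(Q)$. If $n(q_{k^+})$ were nonzero we would get $l^+\ge k^+$, contrary to (4.10). So $n(q_{k^+})=0$ and $n(Q(t))=k^+n(t)$. There are three cases.

- If $n(t)=0$, then $n(\Theta(t))=n(\dot q_{l^+})$.
- If $n(t)\ne0$ and $k^-=k^+$, then (4.10) gives $2+2l^+=k^+$. Again $n(\Theta(t))=n(\dot q_{l^+})$.
- If $n(t)\neq0$ and $k^-<k^+$, then $n(q_{k^-})=(k^+-k^-)n(t)\ne0$. Hence $Q_1(t)\asymp Q(t)$ and $n(\Theta(t))=(1+k^+/2)\,n(t)$.

In each case the weight is nonzero, by Lemma 4.1(ii) in the first two. Now (4.4) gives (4.9).

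*Step 4: the segment from $it_0$ to $0$.* Cut $(0,t_0]$ into finitely many intervals, with endpoints $t_1<t_2$, on which the maxima defining $Q$ and $Q_1$ are attained at fixed indices $k$ and $l$. If $k\ne2+2l$, or if $t_2/t_1$ is bounded, then $\int_{t_1}^{t_2}\Theta\,dt/t=O(\max\Theta)$. By (4.2), (4.6), (4.8) and (4.9), $\omega(it)$ then varies by $o(\beta)$ on the interval. The same is true if $Q_1\equiv0$.

There remains the case $k=2+2l$, $\dot q_l\neq0$, with $t_2/t_1$ unbounded. Here $t_1>0$, because $q_l\ne0$ and $l<k$. For $Ct_1\le t\le t_2/C$ with $C$ large, (4.7) gives
$$\dot g(it)=\frac\kappa{it}\Big(1+O\Big(\frac{t_1}t+\frac t{t_2}\Big)\Big)+o(\beta),\qquad\kappa=\pm\frac{\dot q_l}{2\sqrt{q_k}} .$$
The number $\kappa$ is real or purely imaginary, and $|\kappa|\le\max\Theta$. Using (4.8) on the two end intervals, we obtain
$$\omega(it_2)-\omega(it_1)=\operatorname{Re}(i\kappa)\log(t_2/t_1)+o(\beta). \tag{4.11}$$

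At $t=\sqrt{t_1t_2}$ we have $|\dot q_k|t^k\le|\dot q_l|t^l=O(|q_l|t^l)=o(|q_k|t^k)$. Thus $n(q_k)=0$, and $n(|\kappa|)=n(\dot q_l)\ne0$. The logarithm in (4.11) has weight $0$. So the main term of (4.11) is either zero or of nonzero weight. It is $O(\beta)$, since $|\omega|\le\beta$. By (4.4) it is $o(\beta)$.

Since $\omega(it_0)=o(\beta)$ by Step 1, we conclude that $\omega(0)=o(\beta)$. If $\rho=0$ the proof is complete.

*Step 5: from $0$ to the zero $x=\pm\rho$.* The limit of $q(\rho\zeta)/Q(\rho)$ is a nonzero polynomial with a zero at $\pm1$. It has at least two terms. As $n(\rho)\ne0$, one of the corresponding coefficients $q_k$ has nonzero weight. Therefore $Q_1(\rho)\asymp Q(\rho)$, and (4.9) gives
$$\rho\,Q(\rho)^{1/2}=o(\beta). \tag{4.12}$$

By Weierstrass preparation, $q=q_*\prod_{j=1}^N(\xi-\xi_j)$. The unit $q_*$ depends analytically on $a$, so $\dot q_*/q_*=O(1)$. The real and imaginary parts of $\xi_j$ lie in $K\langle b\rangle$, so $\dot\xi_j=O(\xi_j)$. For $|\xi|\le\rho$ we deduce
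$$\Big|\frac{\dot q}q\Big|\le C\sum_j\Big(1+\frac\rho{|\xi-\xi_j|}\Big).$$
By (4.7) and Cauchy's estimate, $|q|\le CQ(\rho)\min(1,|\xi-\xi_j|/\rho)$ for each $j$. Consequently
$$|\dot g|=\tfrac12|q|^{1/2}\Big|\frac{\dot q}q\Big|\le CQ(\rho)^{1/2}\sum_j\Big(1+\frac{\rho^{1/2}}{|\xi-\xi_j|^{1/2}}\Big).$$
The integral of the right-hand side over the upper half circle joining $0$ to $x$ is $O(\rho\,Q(\rho)^{1/2})$. By (4.12), $\omega(x)=\omega(0)+o(\beta)=o(\beta)$. This contradicts $|\omega(x)|=\beta$. $\square$

**Proof of Proposition 4.1** Lemmas 4.4 and 4.5 give $\beta=0$. Hence $\dot h=0$ on $Z\setminus\bigcup M_i$. This is a subanalytic condition, so after shrinking $\mathcal I$ it holds for all $be^\tau\in\mathcal I$.

By Lemma 4.3, $\dot v_\tau$ is then continuous, constant on each $M_{i,\tau}$, locally constant elsewhere, and zero on $\partial\Omega$. So $\dot v_\tau=0$, and every $a_\tau$ represents the solution. The interval $\mathcal I$ contains an element of $K$, and the corresponding point lies in $K^p$. $\square$

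## 5 Application to the expansions

### 5.1 Log-analytic formulas and convergent series

**Proof of Theorem 2.2** Let $\mathcal U$ be an ultrafilter on $E_0$, and take its limit as origin. If $\Lambda_0$ is empty, the formulas are trivial near $0$. Otherwise, section 3.3 and definable choice give a definable map $a(\varepsilon)$ that represents the solution on a set of $\mathcal U$.

Let $K_0$ be the log-closed field of germs of log-analytic functions of $\varepsilon$. By (T1), the germ of $a$ has its coordinates in the last field of a finite tower
$$K_0\subset K_1\subset\dots\subset K_s,\qquad K_{j+1}=K_j\langle e^{\lambda_j}\rangle,\quad\lambda_j\in K_j .$$
Each of these fields is log-closed, by Lemma 4.1(iii) and the first paragraph of section 4.2. Applying Proposition 4.1 $s$ times, we may take $a$ log-analytic.

We have $v^\varepsilon=v[a(\varepsilon)]$, and $v[a](z)$ is constructible on $Z$. The contact set is a union of components of $\{h(\cdot,a(\varepsilon))=\partial\psi\}$. Hence, on a set of $\mathcal U$, it is the fibre at $a(\varepsilon)$ of a fixed subanalytic set $M$.

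The set of $\varepsilon$ for which $a(\varepsilon)$ represents $v^\varepsilon$ and $\Lambda_\varepsilon=M_{a(\varepsilon)}$ is definable. We have shown that every ultrafilter on $E_0$ contains a set of this kind. Finitely many of them must cover $E_0$, since otherwise their complements would all belong to one ultrafilter. $\square$

**Lemma 5.1** *For small $\varepsilon>0$, a log-analytic function of one variable is either zero or equal to $c\,m_0\,U(m_1,\dots,m_k)$. Here $c\neq0$, $m_0$ is a monomial, $m_1,\dots,m_k$ are small monomials, and $U$ is a convergent power series with $U(0)=1$.*

**Proof** This is the one variable case of the logarithmic preparation theorem of [13], and it also follows from Lemma 4.1. Take an ultrafilter converging to $0$ from the right. Adjoin $L_s,\dots,L_1,\varepsilon$ successively to $\mathbb R$. No generator is comparable to a monomial in the preceding ones. So, by induction and Lemma 4.1(i), each nonzero element of the resulting field has the stated form.

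The logarithm of a positive such element lies in the field obtained with $s+1$ in place of $s$. Thus the union of these fields contains all log-analytic germs. Finally, two definable functions that agree on a set accumulating at $0^+$ agree on an interval $(0,\varepsilon_1)$. $\square$

**Proof of Theorem 2.1** Choose $U$ with $\bar U\subset\operatorname{int}W$, and apply the proof of Theorem 2.2 to an ultrafilter converging to $0$ from the right. The definable set obtained there contains an interval $(0,\varepsilon_1)$. On it the solution is represented by a log-analytic $a(\varepsilon)$, which tends to $0$ by admissibility.

By Lemma 5.1, $a(\varepsilon)=F(m(\varepsilon))$, where $F$ is analytic, $F(0)=0$, and $m$ is a tuple of small monomials. Outside $W$ we have $v^\varepsilon=V(\cdot,F(m(\varepsilon)))$. Indeed, this holds outside $Z$, and it extends by unique continuation because $U$ can be chosen with $\Omega\setminus\bar U$ connected. Proposition 3.1(i) now gives the series in (i). Substituting $F(m)$ for $a$ in $M_a$ gives the assertion on $\Lambda_\varepsilon$.

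We have $J(\varepsilon)=\frac12\int_{\Lambda_\varepsilon}\psi f$. By (T3), the value and the area are therefore constructible functions of $a(\varepsilon)$. So is $v^\varepsilon(z)$, if we take $z\in Z_0$. These functions are log-analytic and bounded. Lemma 5.1, applied to their differences from their limits, gives (ii). $\square$

### 5.2 Coefficients of the pseudopower expansion

Let $d=1$, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\{\psi(\cdot,0)\ge0\}$. The solution depends only on the positive part of the obstacle. So, for small $\varepsilon$, the unknown $v-\chi(\psi(\cdot,\varepsilon)-\psi(\cdot,0))$ solves a coercive affine variational inequality over a fixed convex set. This is the strongly regular equation mentioned in the introduction.

In terms of $v$, its pseudopower expansion at order $k$ is the solution $\tilde v_k(\varepsilon)$ of the obstacle problem in which $\psi$ is replaced by its Taylor polynomial of degree $k$ in $\varepsilon$. The coefficients of (1.1) are $v_k(\varepsilon)=(\tilde v_k(\varepsilon)-\tilde v_{k-1}(\varepsilon))/\varepsilon^k$.

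**Theorem 5.1** *Assume (H), with $d=1$ and $0\in E$. For every $k\ge1$ and $z\in\Omega$, the coefficient $v_k(\varepsilon)(z)$ is, for small $\varepsilon>0$, the sum of a convergent power series in finitely many small monomials. As $\varepsilon\downarrow0$, $v_k(\varepsilon)$ converges pointwise and weakly in $H^1_0(\Omega)$.*

**Proof** The truncated obstacles satisfy (H) near $\varepsilon=0$. By Theorem 2.2, $v_k(\varepsilon)(z)$ is log-analytic for small $\varepsilon>0$. It is bounded uniformly in $z$ and $\varepsilon$, since two consecutive truncations differ by $O(\varepsilon^k)$. Lemma 5.1 gives the series and the pointwise limit. The coefficients are bounded in $H^1_0(\Omega)$ by [4, Theorem 2.1], so they converge weakly to that limit. $\square$

## References

[1] Alexander, H. (1971). Continuing 1-dimensional subvarieties. *Math. Ann.* 191, 143-144.

[2] Bensoussan, A. (1988). *Perturbation methods in optimal control*. Wiley, New York.

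[3] Bierstone, E., Milman, P.D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 5-42.

[4] Bonnans, J.F., Sulem, A. (1993). Pseudopower expansion of solutions of generalized equations and constrained optimization problems. *INRIA Report* 1956.

[5] Caffarelli, L.A. (1998). The obstacle problem revisited. *J. Fourier Anal. Appl.* 4, 383-402.

[6] Cluckers, R., Miller, D.J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156, 311-348.

[7] Douady, A. (1966). Le problème des modules pour les sous-espaces analytiques compacts d'un espace analytique donné. *Ann. Inst. Fourier* 16, 1-95.

[8] van den Dries, L., Macintyre, A., Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140, 183-205.

[9] van den Dries, L., Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84, 497-540.

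[10] Eynard, B. (2006). Universal distribution of random matrix eigenvalues near the "birth of a cut" transition. *J. Stat. Mech.*, P07005.

[11] Figalli, A., Ros-Oton, X., Serra, J. (2020). Generic regularity of free boundaries for the obstacle problem. *Publ. Math. IHÉS* 132, 181-292.

[12] Franceschini, F., Zatoń, W. (2025). $C^\infty$ partial regularity of the singular set in the obstacle problem. *Anal. PDE* 18, 199-264.

[13] Lion, J.-M., Rolin, J.-P. (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47, 859-884.

[14] Mignot, F. (1976). Contrôle dans les inéquations variationnelles elliptiques. *J. Funct. Anal.* 22, 130-185.

[15] Monneau, R. (2003). On the number of singularities for the obstacle problem in two dimensions. *J. Geom. Anal.* 13, 359-389.

[16] Petrosyan, A., Shahgholian, H., Uraltseva, N. (2012). *Regularity of free boundaries in obstacle-type problems*. Amer. Math. Soc., Providence.

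[17] Robinson, S.M. (1980). Strongly regular generalized equations. *Math. Oper. Res.* 5, 43-62.

[18] Sakai, M. (1991). Regularity of a boundary having a Schwarz function. *Acta Math.* 166, 263-297.

[19] Schaeffer, D.G. (1975). A stability theorem for the obstacle problem. *Adv. Math.* 17, 34-47.

[20] Serfaty, S., Serra, J. (2018). Quantitative stability of the free boundary in the obstacle problem. *Anal. PDE* 11, 1803-1839.
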